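# Ordinal RL at the Critical Temperature: A Square-Root Law for Context-Ordinal MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference-based RL, maximal lotteries, dynamic programming, martingales, PPAD

## Summary

In a Context-Ordinal MDP, each action is elected by a discounted vote among the futures it produces. The existing convergence theorem for this model needs a regularization temperature proportional to the effective horizon $1/(1-\gamma)$. We show that the correct scale is the square root of the horizon, and we locate the critical temperature to within an absolute additive constant. Above this window, the fixed point is unique and asynchronous Q-learning finds it. Below it, fixed points can be multiple and are PPAD-hard to approximate.

## Contribution(s)

1. Proving contraction for pairwise margins whenever $\tau>\sqrt{2/3}\,\gamma/\sqrt{1-\gamma}$.
   Context: Theorem 2 of Anonymous (2026) requires $\tau>2\gamma/(1-\gamma)$. At $\gamma=0.99$, the requirement drops from 198 to 8.1.
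2. Showing that the worst-case threshold for pairwise margins with $K$ actions is $\sqrt{(1-K^{-2})/(3(1-\gamma))}+O(1)$.
   Context: We know of no earlier lower bound on this threshold.
3. Determining the threshold, again up to an additive constant, when a ranking may depend on all $K$ branches.
   Context: The earlier proof treats pairwise margins. For general rankings, no bound independent of $K$ exists.
4. Proving PPAD-hardness below the critical window and almost sure convergence of sampled, asynchronous Q-learning above it.
   Context: The earlier proof analyzes an iteration that evaluates every policy exactly.

## Abstract

We determine how much KL regularization ordinal dynamic programming needs. Consider Context-Ordinal MDPs with $K$ actions and discount $\gamma$, where each comparison depends on $d\in\{2,K\}$ parallel branches. We give an explicit temperature $\tau_-$, the expected absolute value of a stopped random walk, such that the worst-case uniqueness threshold lies between $\tau_-$ and $\min\{\sqrt3\,\tau_-,\tau_-+C_0\}$ for an absolute constant $C_0$. As $\gamma\to1$, the threshold is asymptotic to $\sqrt{d(1-K^{-2})/(6(1-\gamma))}$. Above this window, policy iteration converges geometrically and asynchronous Q-learning converges almost surely. Below it, finding a fixed point to constant accuracy is PPAD-hard. The square-root order is necessary even when preferences are a fixed total order on states.

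## 1 Introduction

The Context-Ordinal MDP (CO-MDP) of Anonymous (2026) replaces rewards by rankings of parallel rollouts. The rankings are discounted, pooled, and passed to a voting rule. A solution is a policy that wins the elections it generates. For KL-regularized Maximal Lotteries, that paper proves that the policy update is a contraction when the temperature satisfies $\tau>2\gamma/(1-\gamma)$.

Margins lie in $[-1,1]$, so over long horizons such a temperature leaves the votes very little influence. This raises the question: *How cold can the election be before convergence fails?*

The earlier bound charges each future decision its worst-case effect and adds up the charges. We instead write the effect of a policy change as the correlation between one bounded vote and a martingale. After $t$ steps this martingale has size $\sqrt t$. Skew-symmetry of the margins bounds its variance with the best constant, and a central limit estimate then gives the threshold. For the converse, we build environments in which the extremal correlation occurs at every state and every time lag at once.

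## 2 Preliminaries

### 2.1 Context-Ordinal MDPs

Fix a finite state space $\mathcal S$, actions $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, dynamics $P$, and $\gamma\in(0,1)$. Let $d$ be the number of branches on which a comparison may depend. We treat two settings.

- **Pairwise margins ($d=2$).** The margin between two state-action pairs is an arbitrary skew-symmetric function of those pairs, with values in $[-1,1]$. The proof of the earlier theorem works in this setting.
- **Full contexts ($d=K$).** A preference function ranks each $K$-tuple of state-action pairs, possibly at random and with ties. This is the general CO-MDP.

A *cell* is a triple $z=(\mathbf x,i,j)$ with $\mathbf x\in(\mathcal S\times\mathcal A)^d$ and $1\le i<j\le d$. Let $m(z)\in[-1,1]$ be the expected margin of branch $i$ over branch $j$. Preferences over successor states are included by averaging over the transition.

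A policy $\pi$ defines a kernel $P^\pi$ on cells: each branch independently makes a transition and draws an action from $\pi$. Write $Z_t$ for the resulting chain. Throughout, $T$ is an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The ordinal Q-function is

$$Q^\pi(z)=\mathbb E_\pi[m(Z_T)\mid Z_0=z],\qquad Q^\pi=(1-\gamma)m+\gamma P^\pi Q^\pi. \tag{1}$$

For actions $a<b$, the *root cell* at state $s$ is $(((s,a),(s,b)),1,2)$ in the pairwise setting and $(((s,1),\dots,(s,K)),a,b)$ with full contexts. Given a table $Q$ on cells, let $[Q](s)$ be the skew-symmetric $K\times K$ matrix whose upper entries are read from these cells.

For tables and matrices, $\|\cdot\|$ denotes the largest absolute entry. For policies, $\|\pi-\pi'\|_1=\max_s\|\pi(s)-\pi'(s)\|_1$.

### 2.2 Regularized Maximal Lotteries

Let $M$ be skew-symmetric, let $\mu$ be a reference distribution with full support, and let $\tau>0$. The game

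$$\max_p\min_q\; p^\top Mq-\tau\,\mathrm{KL}(p\|\mu)+\tau\,\mathrm{KL}(q\|\mu)$$

is strictly concave-convex. Its unique saddle point is therefore symmetric. We write it as $(p,p)$ with $p=\nu(M)$, the unique solution of

$$p_a\propto\mu_a\exp\big((Mp)_a/\tau\big). \tag{2}$$

The reference may depend on the state. Appendix B.2 lets the two players use different references.

Applying $\nu$ state by state, define

$$\Phi(\pi)=\nu([Q^\pi]),\qquad \Psi(M)=[Q^{\nu(M)}].$$

Here $\Psi$ acts on families $M=(M(s))_s$ of skew-symmetric matrices with $\|M\|\le1$. The two maps describe the same policy iteration, and their fixed points are in bijection through $\pi=\nu(M)$ and $M=[Q^\pi]$.

## 3 The Critical Temperature

### 3.1 Motivating Intuition: The Bandwagon Election

Take two actions and two rollouts. Suppose the voter at time $t$ supports whichever root action has been played more often since the root, counting both rollouts. If every state has a small margin $q$, each later decision has bias about $q/(2\tau)$. A majority of $2t$ decisions magnifies this bias by about $\sqrt{4t/\pi}$. Averaging over $T$ gives a new margin of about $q/(2\tau\sqrt{1-\gamma})$.

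A small lead therefore reinforces itself once $\tau$ falls below roughly $1/(2\sqrt{1-\gamma})$. Our main theorem says that, up to an additive constant, no two-action environment needs a higher temperature.

### 3.2 Convergence via Martingales

Put

$$u(a)=\frac{2a-K-1}{K},\qquad \sigma^2=\frac{1-K^{-2}}{3}\in\Big[\frac14,\frac13\Big).$$

Let $U_1,U_2,\dots$ be independent copies of $u(A)$ with $A$ uniform on $\mathcal A$. They have mean zero and variance $\sigma^2$. Define

$$\tau_-=\mathbb E\,|U_1+\dots+U_{dT}|,\qquad \tau_1=\sigma\sqrt d\;\mathbb E\sqrt T,\qquad \tau_+=\min\{\tau_1,\ \tau_-+C_0\},$$

where $C_0\ge1$ is the absolute constant of Lemma 8.

**Theorem 1 (Critical Temperature).** *Fix $\gamma\in(0,1)$, $K\ge2$ and $d\in\{2,K\}$.*

*(a) If $\tau>\tau_+$, then in every CO-MDP the map $\Psi$ is a contraction with modulus $\tau_+/\tau$. There is a unique fixed point $\pi^*$ of $\Phi$, and for all $\pi$ and $k\ge1$,*

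$$\|\Phi^k(\pi)-\pi^*\|_1\le\frac{2\sigma}{\tau}\Big(\frac{\tau_+}{\tau}\Big)^{k-1}.$$

*If $\tau>\tau_1$, then $\Phi$ is itself a contraction, with modulus $\tau_1/\tau$, in the Fisher–Rao metric $\max_s2\arccos\sum_a\sqrt{\pi(a|s)\pi'(a|s)}$.*

*(b) If $\tau<\tau_-$, some CO-MDP with deterministic transitions and uniform reference has at least three fixed points. In another such CO-MDP, $\Phi$ has an orbit of period two.*

*(c) We have $\tau_-\le\tau_+\le\tau_1\le\sqrt3\,\tau_-$ and $\tau_1\le\sigma\sqrt d\,\gamma/\sqrt{1-\gamma}$. With an absolute implied constant,*

$$\tau_\pm=\sigma\sqrt{\frac{d}{2(1-\gamma)}}+O(\sqrt d).$$

Part (b) is proved in Section 4.2, and parts (a) and (c) in Appendix A.3. The resulting bounds are as follows.

| Setting | Contraction for every $\gamma$ when $\tau$ exceeds | Threshold as $\gamma\to1$ |
|---|---|---|
| Pairwise, earlier bound | $2\gamma/(1-\gamma)$ | not determined |
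| Two actions | $\gamma/\sqrt{2(1-\gamma)}$ | $\sim 1/(2\sqrt{1-\gamma})$ |
| Pairwise, $K$ actions | $\gamma\sqrt{2/(3(1-\gamma))}$ | $\sim\sqrt{(1-K^{-2})/(3(1-\gamma))}$ |
| Full contexts | $\gamma\sqrt{K/(3(1-\gamma))}$ | $\sim\sqrt{(K-K^{-1})/(6(1-\gamma))}$ |

The pairwise condition improves on the earlier one at every discount factor. With full contexts, part (c) and $\mathbb E\sqrt T\ge\gamma$ give $\tau_-\ge\gamma\sqrt{K/12}$. This exceeds $2\gamma/(1-\gamma)$ when $K>48/(1-\gamma)^2$, so the pairwise structure used in the earlier proof cannot be dropped from that theorem.

## 4 Below the Threshold: Multiplicity and Hardness

In this section the reference is uniform. Let $B_{ab}=\operatorname{sign}(a-b)$, with $\operatorname{sign}(0)=0$, and put $p(q)=\nu(qB)$ for $q\in[-1,1]$. By symmetry, $p(-q)$ is $p(q)$ with the order of the actions reversed.

### 4.1 Shift-Register Environments

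A voter sees only the current states and is not told when the branches split. We let states record recent history, so that the voter can find the split.

Fix a Markov chain on a finite set $\Lambda$ of *locations*, and a memory length $n$. A state is any word

$$(\ell_{-n},a_{-n},\dots,\ell_{-1},a_{-1},\ell_0)\in(\Lambda\times\mathcal A)^n\times\Lambda.$$

Its location is $\ell_0$. Action $a_0$ deletes the oldest location-action pair and appends $a_0,\ell_1$. The new location $\ell_1$ is drawn from the chain at $\ell_0$, regardless of $a_0$.

For each $\ell\in\Lambda$ and $0\le t<n$, fix a function $g_{\ell,t}$ from $d$-tuples of words in $(\Lambda\times\mathcal A)^t$ to $\{-1,0,1\}$. Functions left unspecified are zero. Rank $d$ successor states as follows.

1. Find the first position at which the words are not all equal. Unless it exists and holds $d$ distinct actions, declare a complete tie.
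2. Let $\ell$ be the location just before that position, and let $t$ be the number of complete location-action pairs after it. These $t$ pairs form each word's *continuation*.
3. List the continuations in increasing order of the distinguishing action, and evaluate $g_{\ell,t}$. Rank larger distinguishing actions first if the value is $1$, smaller ones first if it is $-1$, and tie if it is $0$.

This rule commutes with permutations of the branches.

**Lemma 2 (Reduction to Locations).** *For every $\pi$, the policy $\Phi^n(\pi)$ depends only on the location. If $\pi$ depends only on the location, then at each state $s$ with location $\ell$,*

$$[Q^\pi](s)=\Big(\sum_{t<n}(1-\gamma)\gamma^t\,\mathbb E_\pi g_{\ell,t}\Big)B, \tag{3}$$

*where the expectation is over $d$ independent continuations from $\ell$.*

*Proof.* At times $t<n$, the successor words first differ at the root action. The margin of root action $a$ over root action $b$ is then $B_{ab}g_{\ell,t}$. At times $t\ge n$, the root action and everything before it have been deleted. In both cases the vote ignores the pairs stored in the root state.

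Suppose $\pi$ ignores the oldest $j<n$ pairs of a state. Take two roots that differ only in their oldest $j+1$ pairs. Along any common future, their descendants differ only in the oldest $j$ pairs, so their futures have the same law. Hence $\Phi(\pi)$ ignores the oldest $j+1$ pairs. Induction gives the first claim.

If $\pi$ depends only on the location, the successor words at each time $t\ge n$ are independent and identically distributed. Their expected margins vanish by permutation symmetry, which leaves (3). □

For $q\in[-1,1]^\Lambda$, let $F_\ell(q)$ be the coefficient in (3) when the policy plays $p(q_{\ell'})$ at each location $\ell'$. Thus $\Psi(qB)=F(q)B$.

### 4.2 The Bandwagon Trap

*Proof of Theorem 1(b).* Use one location and memory $n=N+1$. For $1\le t\le N$, let $g_t$ be the sign of the sum of $u$ over all $dt$ actions in the continuations. Then $F$ is the smooth odd function

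$$f(q)=\sum_{t=1}^N(1-\gamma)\gamma^t\;\mathbb E_{A_i\sim p(q)}\operatorname{sign}\Big(\sum_{i=1}^{dt}u(A_i)\Big). \tag{4}$$

Since $p(0)$ is uniform and $Bp(0)=u$, differentiating (2) gives $p_a'(0)/p_a(0)=u(a)/\tau$. Consequently,

$$f'(0)=\frac1\tau\sum_{t=1}^N(1-\gamma)\gamma^t\,\mathbb E|U_1+\dots+U_{dt}|.$$

As $N\to\infty$ this tends to $\tau_-/\tau>1$. Fix $N$ with $f'(0)>1$. Because $f(1)<1$, there is $q^*\in(0,1)$ with $f(q^*)=q^*$. The policies $p(0)$, $p(q^*)$ and $p(-q^*)$ are fixed points. They are distinct because they induce different margins. Replacing every $g_t$ by $-g_t$ makes $\Phi$ exchange $p(q^*)$ and $p(-q^*)$. □

The square-root order does not depend on cyclic or context-dependent preferences. Appendix B.1 proves the following.

**Theorem 3 (Transitive Preferences).** *If $1/(1-\gamma)\ge625$ and $\tau\le1/(100\sqrt{1-\gamma})$, then some two-action CO-MDP whose preferences are a fixed strict total order on states has at least two fixed points.*

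### 4.3 The Computational Barrier

One might hope that a different algorithm works below the threshold. The same instability, however, can amplify signals in a circuit. Call $\pi$ an *$\varepsilon$-fixed point* if $\|\pi-\Phi(\pi)\|_1\le\varepsilon$.

**Theorem 4 (Computational Transition).** *Fix $K$, $d\in\{2,K\}$, and rational $\gamma\in(0,1)$ and $\tau>0$. Consider CO-MDPs with uniform reference, given by explicit rational tables.*

*(a) If $\tau>\tau_+$, then for every fixed $\varepsilon>0$ an $\varepsilon$-fixed point can be found in polynomial time.*

*(b) If $\tau<\tau_-$, then for some constant $\varepsilon>0$ finding an $\varepsilon$-fixed point is PPAD-hard.*

The proof is in Appendix A.4.

## 5 From Policy Iteration to Practical Algorithms

Ordinal Q-learning changes its policy before evaluation is complete. Starting from $\|Q_0\|\le1$, it sets $\pi_k=\nu([Q_k])$ and

$$Q_{k+1}(z)=(1-\alpha_k(z))Q_k(z)+\alpha_k(z)Y_k(z). \tag{5}$$

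The step sizes $\alpha_k(z)\in[0,1]$ are chosen before the targets are drawn, and are zero at cells that are not updated. Each target $Y_k(z)\in[-1,1]$ has conditional mean $(1-\gamma)m(z)+\gamma P^{\pi_k}Q_k(z)$, given the past and the step sizes. This covers the expected update in equation (3) of Anonymous (2026). It also covers targets built from one sampled vote and one sampled next cell.

**Theorem 5 (Asynchronous Q-Learning).** *Let $\tau>\tau_+$. Suppose that, almost surely, $\sum_k\alpha_k(z)=\infty$ and $\sum_k\alpha_k(z)^2<\infty$ for every cell $z$. Then $Q_k\to Q^{\pi^*}$ and $\pi_k\to\pi^*$ almost surely.*

The proof (Appendix A.5) does not need a single Bellman backup to be a contraction. It represents $Q_k$, up to a vanishing error, as the value of a history-dependent mixture of earlier policies. Our martingale bound applies to such mixtures with the same constant.

## 6 Related Work

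The closest work is Anonymous (2026), which introduced CO-MDPs, the map $\Phi$ and ordinal Q-learning, building on the context-ordinal games of Gemp et al. (2026). Its Theorem 2 is the best previous temperature guarantee we know for this model. Maximal Lotteries (Fishburn, 1984) and their regularized versions also underlie Nash learning from human feedback (Munos et al., 2024; Shani et al., 2024). Colaço Carr et al. (2026) solve a pairwise-preference game over occupancy measures in polynomial time. These works optimize one global zero-sum objective, whereas we study the local fixed point.

Our tools have precedents. We use the likelihood-ratio derivative (Williams, 1992) and the Fisher geometry of policies (Kakade, 2001). The $\sqrt n$ law and its Gaussian constant are closely related to the maximal variation of bounded martingales (Mertens & Zamir, 1977; De Meyer, 1998). Variance arguments also save horizon factors in cardinal RL (Azar et al., 2013). Lemma 6 uses the classical comparison between Gini's mean difference and the standard deviation. Lemma 7 is a Lindeberg-type argument for one test function; see Röllin (2018) for general martingale bounds. Symmetry breaking in logit choice is familiar from Brock & Durlauf (2001). Our treatment of sampling noise follows Tsitsiklis (1994), and our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022).

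## 7 Conclusion

**The price of stability.** The temperature that ordinal dynamic programming needs in the worst case grows as the square root of the horizon, with the leading constant given in Theorem 1. One window of bounded width contains the transitions for uniqueness, for convergence of policy iteration, and for tractability (unless PPAD has polynomial-time algorithms).

**What remains open.** We do not determine the behavior inside $[\tau_-,\tau_+]$. Our extremal environments have exponentially many states in the horizon, and for $K\ge3$ the pairwise ones use cyclic comparisons. For a fixed total order on states, we obtain the right order in the horizon but not the best constant.

## A Proofs of Main Results

### A.1 Sensitivity of the Voting Rule

**Lemma 6.** *Let $M^0,M^1$ be skew-symmetric with entries in $[-1,1]$ and $\|M^1-M^0\|\le\delta$. Then $p=\nu((1-\theta)M^0+\theta M^1)$ is smooth in $\theta\in[0,1]$. Its score $h_a=\dot p_a/p_a$ satisfies*

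$$\mathbb E_ph=0,\qquad \|\dot p\|_1\le(\mathbb E_ph^2)^{1/2}\le\sigma\delta/\tau.$$

*If $\tau\ge1$, then also $\max_a|h_a|\le3\delta/\tau$.*

*Proof.* Write $M$ for the interpolated matrix and $D=M^1-M^0$. Equation (2) says that $\tau\log(p/\mu)-Mp$ is a constant vector. Its linearization sends a vector $v$ with $\sum_av_a=0$ to $\tau v/p-Mv$, modulo constants. Pairing with $v$ gives $\tau\sum_av_a^2/p_a$, so the linearization is invertible. The implicit function theorem gives smoothness, and

$$\tau h=Dp+M\dot p+c\mathbf 1 \tag{6}$$

for a scalar $c$. Clearly $\mathbb E_ph=\sum_a\dot p_a=0$.

Pair (6) with $\dot p$. Since $M$ and $D$ are skew-symmetric,

$$\tau\,\mathbb E_ph^2=\frac12\sum_{a,b}p_ap_b(h_a-h_b)D_{ab}\le\frac\delta2\sum_{a,b}p_ap_b|h_a-h_b|.$$

Relabel the actions so that $h$ is nondecreasing, and put $r_a=\sum_b\operatorname{sign}(a-b)p_b$. The right side equals $\delta\,\mathbb E_p[hr]$.

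Partition $[-1,1]$ into consecutive intervals of lengths $2p_a$. Their midpoints are the $r_a$. Decomposing the variance of a uniform point of $[-1,1]$ along this partition gives

$$\mathbb E_pr^2=\frac{1-\sum_ap_a^3}{3}\le\sigma^2.$$

Cauchy–Schwarz now yields $(\mathbb E_ph^2)^{1/2}\le\sigma\delta/\tau$. Also $\|\dot p\|_1=\mathbb E_p|h|\le(\mathbb E_ph^2)^{1/2}$.

Finally, pairing (6) with $p$ gives $c=-p^\top M\dot p$. Thus $\tau|h_a|\le\delta+2\|\dot p\|_1$, which is at most $3\delta$ when $\tau\ge1$. □

### A.2 Sensitivity of a Rollout

**Lemma 7.** *Let $X_0=0,X_1,\dots,X_n$ be a martingale with increments bounded by $b$ and conditional variances at most $1$. Then*

$$\mathbb E|X_n|\le\sqrt{2n/\pi}+C(b).$$

*If every conditional variance equals $1$, then also $\mathbb E|X_n|\ge\sqrt{2n/\pi}-C(b)$.*

*Proof.* First suppose the conditional variances equal $1$. Let $G$ be standard normal, with density $\varphi$. For $r\ge1$ and $y=x/\sqrt r$, define

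$$V(x,r)=\mathbb E|x+\sqrt r\,G|,\qquad W(x,r)=e^{-y^2/4}.$$

Direct differentiation gives

$$V_r=\tfrac12V_{xx}=\frac{\varphi(y)}{\sqrt r},\qquad V_{xxx}=-\frac{2y\varphi(y)}r,\qquad \tfrac12W_{xx}-W_r=-\frac{y^2+2}{8r}e^{-y^2/4}.$$

The derivatives $V_{xxxx}$, $V_{rr}$, $W_{xxx}$ and $W_{rr}$ are $O(r^{-3/2})$, uniformly in $x$.

Let $\xi$ have mean $0$ and variance $1$, with $|\xi|\le b$. Then $|\mathbb E\xi^3|\le b$, and Taylor's theorem gives

$$|\mathbb EV(x+\xi,r)-V(x,r+1)|\le\frac{b|y|\varphi(y)}{3r}+O_b(r^{-3/2}),$$

$$\mathbb EW(x+\xi,r)-W(x,r+1)=-\frac{y^2+2}{8r}e^{-y^2/4}+O_b(r^{-3/2}).$$

We have $|y|\varphi(y)/3\le(y^2+2)e^{-y^2/4}/8$, because $|y|\le(y^2+2)/2$ and $\varphi(y)\le e^{-y^2/4}/2$. Hence both functions $V^\pm=\pm V+bW$ satisfy

$$\mathbb EV^\pm(x+\xi,r)\le V^\pm(x,r+1)+O_b(r^{-3/2}).$$

Apply this conditionally to the successive increments, with $r=n,n-1,\dots,1$. The errors are summable, so

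$$\mathbb EV^\pm(X_n,1)\le V^\pm(0,n+1)+O_b(1).$$

Both bounds follow, since $0\le W\le1$, $0\le V(x,1)-|x|\le1$, and $V(0,n+1)=\sqrt{2(n+1)/\pi}$.

For conditional variances $v_i\le1$, add $\sqrt{1-v_i}\,\epsilon_i$ to the $i$th increment, where the $\epsilon_i$ are fresh independent uniform signs. The new martingale has unit conditional variances and increments bounded by $b+1$. By Jensen's inequality, conditional on the original process, its expected absolute value is at least $\mathbb E|X_n|$. □

Now consider a finite sequential experiment, with parameter $\theta\in[0,1]$, made of chance moves and $n$ action draws. Given the history, the law of each chance move does not depend on $\theta$. Each action is drawn from $\nu((1-\theta)M^0+\theta M^1)$. The reference and the matrices $M^0,M^1$ may depend on the entire history, but they always satisfy the hypotheses of Lemma 6 with the same $\delta$.

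**Lemma 8.** *There is an absolute constant $C_0\ge1$ such that every function $g$ of the history with $|g|\le1$ satisfies*

$$|\mathbb E_1g-\mathbb E_0g|\le\frac\delta\tau\,\sigma\sqrt n,$$

*and, if $\tau\ge1$,*

$$|\mathbb E_1g-\mathbb E_0g|\le\frac\delta\tau\big(\mathbb E|U_1+\dots+U_n|+C_0\big).$$

*Proof.* Assume $\delta>0$. Let $X_i$ be the sum of the scores of the first $i$ actions drawn. Differentiating the probability of each history gives

$$\Big|\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta g\Big|=|\mathbb E_\theta[gX_n]|\le\mathbb E_\theta|X_n|. \tag{7}$$

Use the filtration that, at index $i$, contains everything preceding action draw $i+1$. By Lemma 6, $\tau X_i/(\sigma\delta)$ is a martingale with conditional variances at most $1$. Cauchy–Schwarz bounds (7) by $\delta\sigma\sqrt n/\tau$.

If $\tau\ge1$, the increments of this martingale are bounded by $3/\sigma\le6$. Lemma 7 then bounds (7) by $(\delta\sigma/\tau)(\sqrt{2n/\pi}+C(6))$. Applied to the increments $U_i/\sigma$, the same lemma gives $\sigma\sqrt{2n/\pi}\le\mathbb E|U_1+\dots+U_n|+\sigma C(2)$. Take $C_0=1+C(2)+C(6)$ and integrate over $\theta$. □

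We apply Lemma 8 with $n=dT$, conditionally on $T$. Averaging over $T$ gives $|\mathbb E_1g-\mathbb E_0g|\le\delta\tau_1/\tau$ at every temperature. It also gives

$$|\mathbb E_1g-\mathbb E_0g|\le\delta\,\tau_+/\tau\qquad\text{whenever }\tau>\tau_+. \tag{8}$$

Indeed, either $\tau_+=\tau_1$, or $\tau>\tau_-+C_0\ge1$ and the second bound applies.

### A.3 Proof of the Temperature Bounds (Theorem 1)

**1. Contraction of margins.** By (1), each upper entry of $\Psi(M)$ is the expectation of $m(Z_T)$ in an experiment with $dT$ action draws. For $\tau>\tau_+$, inequality (8) gives

$$\|\Psi(M)-\Psi(M')\|\le(\tau_+/\tau)\|M-M'\|.$$

Banach's theorem yields a unique fixed point $M^*$. Set $\pi^*=\nu(M^*)$. We have $\Phi^k(\pi)=\nu(\Psi^{k-1}([Q^\pi]))$ and $\|[Q^\pi]-M^*\|\le2$. By Lemma 6, $\nu$ is $(\sigma/\tau)$-Lipschitz into $\|\cdot\|_1$. This proves the stated rate.

**2. Contraction of policies.** The distance $2\arccos\sum_a\sqrt{p_ap'_a}$ is the geodesic distance for the speed $(\sum_a\dot p_a^2/p_a)^{1/2}$. Let $\pi,\pi'$ have full support and Fisher–Rao distance $\Delta$. Join them at each state by a constant-speed geodesic, which keeps full support.

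Along this path, every action score has conditional mean zero and variance at most $\Delta^2$. The calculation (7) gives $\|Q^\pi-Q^{\pi'}\|\le\Delta\sqrt d\,\mathbb E\sqrt T$. By Lemma 6, $\Phi(\pi)$ and $\Phi(\pi')$ are joined at each state by a curve of length at most $(\sigma/\tau)\|Q^\pi-Q^{\pi'}\|\le\Delta\tau_1/\tau$. Continuity extends the bound to all policies. This proves (a).

**3. Size of the thresholds.** Let $S_n=U_1+\dots+U_n$. Since $U_i^2\le1-K^{-2}=3\sigma^2$, we have $\mathbb EU_i^4\le3\sigma^4$ and hence $\mathbb ES_n^4\le3n^2\sigma^4$. For $n\ge1$, Hölder's inequality gives

$$\sigma\sqrt{n/3}\le\frac{(\mathbb ES_n^2)^{3/2}}{(\mathbb ES_n^4)^{1/2}}\le\mathbb E|S_n|\le\sigma\sqrt n.$$

Thus $\tau_-\le\tau_+\le\tau_1\le\sqrt3\,\tau_-$. Put $H=1/(1-\gamma)$. Since $\Pr(T\ge1)=\gamma$ and $\mathbb E[T\mid T\ge1]=H$, Jensen's inequality gives $\mathbb E\sqrt T\le\gamma\sqrt H$.

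Lemma 7 gives $\tau_\pm=\sigma\sqrt{2d/\pi}\;\mathbb E\sqrt T+O(1)$. The time $T$ is distributed as the integer part of an exponential variable with mean $1/\log(1/\gamma)\in[H-1,H]$. Therefore $\mathbb E\sqrt T=\frac12\sqrt{\pi H}+O(1)$, which proves (c). □

### A.4 Proof of the Computational Transition (Theorem 4)

For (a), iterate $\Psi$ a constant number of times, computing $\nu$ to a small constant accuracy, and apply $\nu$ to the result. Contraction keeps the accumulated error small, and $\Phi$ is Lipschitz with a constant independent of the instance. Here $\nu$ is a fixed smooth function in fixed dimension, and each evaluation (1) is a linear system of polynomial size.

For (b), we use the following result (Deligkas et al., 2022, Theorem 2.1). A *Pure-Circuit* instance has a set of nodes and a set of gates, each on three distinct nodes. Every node is the output of exactly one gate. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes so that the following hold.

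- **NOR** (two inputs, one output). If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** (one input, two outputs). At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**1. Constants.** Choose $N$ so that the function $f$ in (4) has $f'(0)>1$. There are $\lambda\in(1,2]$ and $r_0\in(0,1)$ such that, for $0\le r\le r_0$,

$$f(r)\ge(2\lambda-1)r,\qquad p(q)\text{ stochastically dominates }p(r)\text{ for all }q\in[r,1]. \tag{9}$$

The first property follows from $f'(0)>1$. For the second, consider the tails $G_j(q)=\sum_{a>j}p_a(q)$ with $1\le j<K$. We have $G_j'(0)=\sum_{a>j}u(a)/(K\tau)>0$, so all of them increase on some interval $[0,r_1]$. By (2),

$$\log(p_{a+1}/p_a)=(q/\tau)(p_a+p_{a+1}).$$

Hence $p_a(q)$ increases strictly with $a$ when $q>0$, and so $G_j(q)>G_j(0)$. By compactness, every sufficiently small $r_0\le r_1$ satisfies $G_j(r_0)\le\min_{[r_1,1]}G_j$ for all $j$. This proves (9).

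Choose a rational $\kappa$ with $0<4\kappa\le\mathbb E_{p(r_0)}u$, and set

$$R=\lceil8/\kappa^2\rceil,\qquad n=N+R,\qquad \eta=\min\{r_0,(1-\gamma)\gamma^n/16\}.$$

Choose $J\ge1$ with $\lambda^J\eta\ge r_0$, and put $L=JN+R$. None of these constants depends on the circuit.

**2. The environment.** Use a shift register with memory $n$. Each node $v$ has a *wire* of locations $(v,1),\dots,(v,L)$. The lowest $N$ are its *seeds*, and the highest $R$ form its *head*. For $i>1$, the chain moves from $(v,i)$ to $(v,i-1)$. From $(v,1)$ it moves to $(x,L)$, where $x$ is a uniformly chosen input of the gate that outputs $v$.

At non-seed locations, use the functions $g_t$, $1\le t\le N$, of Section 4.2. At a seed $(v,i)$, vote only at time $t=i+R-1<n$. By then each continuation has traversed the head of one input $x$. Let $Y_x$ be its average of $u$ over those $R$ actions.

- For PURIFY with input $x$, read the first continuation. Seeds of the first output use $g=\operatorname{sign}(Y_x-\kappa)$. Seeds of the second use $g=\operatorname{sign}(Y_x+\kappa)$.
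- For NOR with inputs $x,x'$, put $g=0$ unless the first continuation enters the wire of $x$ and the second enters that of $x'$. On this event, which has probability $1/4$, put $g=1$ if $Y_x<0$ and $Y_{x'}<0$, and $g=-1$ otherwise.

There are $|\Lambda|^{n+1}K^n$ states. Since $n$, $K$ and $d$ are constants, all tables can be written in polynomial time.

**3. Reduction to locations.** Let $\pi$ be an $\varepsilon$-fixed point, and put $M_j=[Q^{\Phi^j(\pi)}]$. Coupling the action draws gives $\|M_1-M_0\|\le\varepsilon d\,\mathbb ET$. At every temperature, $\Psi$ is $(\tau_1/\tau)$-Lipschitz and $\nu$ is $(\sigma/\tau)$-Lipschitz.

By Lemma 2, $M_n=qB$ and $M_{n+1}=F(q)B$ for some $q\in[-1,1]^\Lambda$. Since $M_{j+1}=\Psi(M_j)$ and $\Phi(\pi)=\nu(M_0)$, there is a constant $c$, independent of the circuit, such that

$$\|q-F(q)\|\le c\varepsilon,\qquad \|\pi-\nu(qB)\|_1\le c\varepsilon.$$

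Fix $\varepsilon>0$ with $c\varepsilon\le\min\{(\lambda-1)\eta,\kappa\}$.

Let $y_v$ be the average of $\mathbb E_{p(q_\ell)}u$ over the head of $v$. Reading $\pi$ at one state per head location gives a computable estimate $\hat y_v$ with $|\hat y_v-y_v|\le\kappa$. Assign $v$ the value $1$ if $\hat y_v\ge3\kappa$, the value $0$ if $\hat y_v\le-3\kappa$, and $\bot$ otherwise. Value $1$ then implies $y_v\ge2\kappa$, and value $0$ implies $y_v\le-2\kappa$.

**4. Wires amplify.** Suppose $N$ consecutive locations of a wire have $q_\ell\ge r$, where $\eta\le r\le r_0$. The votes at the next higher location are nondecreasing functions of independent actions drawn at those locations. By (9), that location has

$$q_\ell\ge f(r)-c\varepsilon\ge(2\lambda-1)r-(\lambda-1)\eta\ge\lambda r.$$

By induction, so do all higher locations on the wire.

Now suppose $\mathbb Eg\ge1/8$ at every seed of $v$, with expectations taken under $\nu(qB)$. Each seed then has $q_\ell\ge2\eta-c\varepsilon\ge\eta$. By the previous paragraph, locations above $jN$ have $q_\ell\ge\min\{\lambda^j\eta,r_0\}$. The whole head therefore has $q_\ell\ge r_0$, so $y_v\ge4\kappa$ and $v$ gets value $1$. Symmetrically, if $\mathbb Eg\le-1/8$ at every seed, then $v$ gets value $0$.

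**5. Gates are satisfied.** Given that a continuation enters the wire of $x$, Chebyshev's inequality gives $|Y_x-y_x|<\kappa$ with probability at least $7/8$.

Consider PURIFY. If $y_x\ge0$, the seeds of the second output have $\mathbb Eg\ge3/4$, so that output is $1$. If $y_x\le0$, the first output is $0$ in the same way. If $y_x\ge2\kappa$, both outputs are $1$. If $y_x\le-2\kappa$, both are $0$.

Consider NOR. If both inputs are $0$, then $\mathbb Eg\ge\frac14\cdot\frac12$, so the output is $1$. If either input is $1$, then $\mathbb Eg\le-\frac14\cdot\frac34$, so the output is $0$. The assignment solves the circuit. □

### A.5 Proof of Q-Learning Convergence (Theorem 5)

We repeatedly use an elementary averaging fact. If $y_{k+1}=(1-\alpha_k)y_k+\alpha_kr_k$, with $\alpha_k\in[0,1]$ and $\sum_k\alpha_k=\infty$, then $\limsup|y_k|\le\limsup|r_k|$. All recursions below are cellwise. Note that $\|Q_k\|\le1$ for all $k$.

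**1. Removing the noise.** Let $\xi_k$ be $Y_k$ minus its conditional mean. Define $W_0=0$ and $W_{k+1}=(1-\alpha_k)W_k+\alpha_k\xi_k$. The martingale $\sum_k\alpha_k\xi_k$ has bounded increments and almost surely finite predictable quadratic variation, so it converges almost surely. Its tails $R_k=\sum_{j\ge k}\alpha_j\xi_j$ tend to zero, and

$$W_{k+1}+R_{k+1}=(1-\alpha_k)(W_k+R_k)+\alpha_kR_k.$$

Hence $W_k\to0$. Fix a sample path on which this and the step-size conditions hold. From now on, $\alpha_k$ and $\pi_k$ are deterministic sequences.

Define $\tilde Q_0=Q_0$ and

$$\tilde Q_{k+1}=(1-\alpha_k)\tilde Q_k+\alpha_k\big((1-\gamma)m+\gamma P^{\pi_k}\tilde Q_k\big).$$

The bounded sequence $\Delta_k=Q_k-\tilde Q_k-W_k$ satisfies

$$\Delta_{k+1}=(1-\alpha_k)\Delta_k+\alpha_k\gamma P^{\pi_k}(\Delta_k+W_k).$$

Thus $\limsup\|\Delta_k\|\le\gamma\limsup\|\Delta_k\|$, and so $Q_k-\tilde Q_k\to0$.

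**2. Representing the iterates by rollouts.** Define a probability distribution on $\{-1,0,\dots,k-1\}$ by

$$w_{k,j}(z)=\alpha_j(z)\prod_{j<i<k}(1-\alpha_i(z))\quad(j\ge0),\qquad w_{k,-1}(z)=\prod_{0\le i<k}(1-\alpha_i(z)).$$

Unrolling the recursion gives

$$\tilde Q_k(z)=w_{k,-1}(z)Q_0(z)+\sum_{0\le j<k}w_{k,j}(z)\big((1-\gamma)m(z)+\gamma P^{\pi_j}\tilde Q_j(z)\big).$$

Start an auxiliary experiment at $Z_0=z$ and $j_{-1}=k$. At step $t$, draw $j_t$ from $w_{j_{t-1},\cdot}(Z_t)$, and then draw $Z_{t+1}$ from $P^{\pi_{j_t}}(\cdot\mid Z_t)$. The index $-1$ is absorbing, and we set $\pi_{-1}=\pi^*$.

Let the payoff be $m(Z_T)$ if $j_T\ge0$. Otherwise, let it be $Q_0(Z_t)$ for the first $t$ with $j_t=-1$. By induction on $k$, the expected payoff is $\tilde Q_k(z)$.

For integers $0\le J<J'$,

$$\Pr(j_t<J)\le\Pr(j_{t-1}<J')+\max_{z'}\prod_{J\le i<J'}(1-\alpha_i(z')).$$

The product tends to zero as $J'\to\infty$. Induction on $t$ shows that $\Pr(j_t<J)\to0$ as $k\to\infty$, for all fixed $t$ and $J$. By dominated convergence, $\Pr(j_T<J)\to0$.

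**3. Applying the martingale bound.** Let $e=\limsup_k\|Q_k-Q^{\pi^*}\|$ and $\epsilon>0$. Choose $J$ such that $\|Q_j-Q^{\pi^*}\|\le e+\epsilon$ for all $j\ge J$. Modify the experiment to use $\pi^*$ whenever $j_t<J$, and always to pay $m(Z_T)$. This changes the expected payoff by at most $2\Pr(j_T<J)$.

Compare the modified experiment with the one that always uses $\pi^*$, whose expected payoff is $Q^{\pi^*}(z)$. The index draws are chance moves in the sense of Lemma 8. At each action draw, the two margin matrices differ by at most $e+\epsilon$. By (8),

$$|\tilde Q_k(z)-Q^{\pi^*}(z)|\le(\tau_+/\tau)(e+\epsilon)+2\Pr(j_T<J).$$

Letting $k\to\infty$ and then $\epsilon\to0$ gives $e\le(\tau_+/\tau)e$. Therefore $e=0$, and continuity of $\nu$ gives $\pi_k\to\pi^*$. □

## B Additional Examples & Extensions

### B.1 A Bandwagon under a Total Order (Theorem 3)

Let $H=1/(1-\gamma)\ge625$ and $n=\lfloor H/16\rfloor\ge H/32$. Then $\gamma^n\ge15/16$. Choose $N$ with $\gamma^N\le1/16$. The actions are $\pm1$, the reference is uniform, and the state is the word of the last $N$ actions, oldest first.

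Call a word *positive* if its last $n$ letters have positive sum. Rank all positive words above all others. Order the positive words lexicographically, with $+1$ preferred to $-1$. Order the other words lexicographically, with $-1$ preferred to $+1$. This is a strict total order, which we apply to successor states.

Put $\beta=\tanh(25/\sqrt H)\ge18/\sqrt H$, so that $n\beta^2\ge10$. Let $\Pi_+$ be the set of policies whose mean action is at least $\beta$ at every state. Let $\Pi_-$ be the set whose mean action is at most $-\beta$ at every state.

Take $\pi\in\Pi_+$, any root, and a time $n\le t<N$. The last $n$ letters of each successor word were drawn from $\pi$. By the Azuma–Hoeffding inequality, each word fails to be positive with probability at most $e^{-n\beta^2/2}\le1/16$. The two words first differ at the root action, so root action $+1$ wins whenever both are positive. Its expected margin at time $t$ is therefore at least $3/4$.

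These times have total weight $\gamma^n-\gamma^N\ge7/8$. The overall margin $q$ of $+1$ over $-1$ thus satisfies

$$q\ge\tfrac78\cdot\tfrac34-\tfrac18>\tfrac12.$$

By (2), the elected lottery has mean action $\tanh(q/(2\tau))$. This is at least $\beta$ when $\tau\le\sqrt H/100$. Hence $\Phi(\Pi_+)\subseteq\Pi_+$, and the same argument with signs reversed gives $\Phi(\Pi_-)\subseteq\Pi_-$. Brouwer's theorem provides a fixed point in each of these disjoint compact convex sets. □

### B.2 Different References for the Two Players

Anonymous (2026) writes the regularized game with a separate reference for each player. Our improvement in order covers this case too.

Let $(p,q)$ be the saddle point, and let $h,h'$ be its scores along a direction $D$ with $\|D\|\le\delta$. Up to additive constants,

$$\tau h=Dq+M\dot q,\qquad \tau h'=-D^\top p-M^\top\dot p.$$

Pair these with $\dot p$ and $\dot q$ and add. The terms in $M$ cancel, leaving

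$$\tau\big(\mathbb E_ph^2+\mathbb E_qh'^2\big)=\mathbb E_{a\sim p,\,b\sim q}\big[D_{ab}(h_a-h'_b)\big]\le\delta\big(\mathbb E_ph^2+\mathbb E_qh'^2\big)^{1/2}.$$

With $D=0$, this shows that the linearization is invertible, which justifies the differentiation. In general it gives $(\mathbb E_ph^2)^{1/2}\le\delta/\tau$.

The first bound of Lemma 8 therefore holds with $\sigma$ replaced by $1$. The proofs of Theorem 1(a) and Theorem 5 then apply with both $\tau_1$ and $\tau_+$ replaced by $\sqrt d\,\mathbb E\sqrt T$. For pairwise margins, $\tau>\sqrt2\,\gamma/\sqrt{1-\gamma}$ suffices, which again improves on $2\gamma/(1-\gamma)$ for every $\gamma\in(0,1)$.
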